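# Making Any Online Algorithm Approximately Truthful over the Whole Horizon: A Black-Box Reduction for Auctions with Markov Costs and Long-Term Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—When devices are recruited for federated learning under battery limits, today's bids change who is selected later, so truthfulness in each auction does not imply truthfulness over the horizon. We show how to add horizon-wide incentives to any online selection algorithm, used as a black box. We assume sealed bids, per-slot device costs in $[0,1]$, and public inputs that the server can simulate. The private types of the $n$ devices follow known, independent, time-homogeneous Markov chains, each having a stationary distribution with entries at least $\sigma$. The mixing times are unrestricted. Under truthful bidding, our mechanism reproduces the algorithm's distribution of decisions exactly, and so inherits its guarantees on batteries and model quality. Over $T$ slots it raises each device's expected cost by at most $\varepsilon T$, and it is individually rational ex ante. No device gains more than $\varepsilon T$ in expectation from any adaptive strategy when the others are truthful. For fixed $\sigma$ and $\varepsilon$, the running time is polynomial in $n$ and $T$. We also prove that, unlike in static auctions, no fully polynomial reduction exists: with one device and four types, accuracy $\varepsilon=T^{-4}$ can require $T^{\Omega(\log\log T)}$ queries to the algorithm.**

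## I. Introduction

A server that buys training from mobile devices must choose participants slot after slot, while each battery has to last for the whole horizon. Yuan, Jiao, Zhu and Zhang [1] formulate this task as an online nonlinear mixed-integer program and propose the auction FLORA for it. They observe that the standard truthful mechanisms do not apply, because the program is intractable and has long-term constraints. They therefore design a selection rule and a payment rule for this particular program, and they define truthfulness one auction at a time.

A device, however, takes part in all the auctions, and its bid affects the later ones. This leaves a basic question. *Can an arbitrary online algorithm, whatever constraints it enforces, be turned efficiently into a mechanism that is truthful over the whole horizon and performs almost as well?* For one-shot auctions with known priors, black-box reductions give a positive answer [5]–[8]. The online case raises three further difficulties.

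- **Challenge 1: No optimal policy.** Dynamic versions of the Vickrey–Clarke–Groves (VCG) mechanism [2]–[4] rely on an optimal policy. An arbitrary algorithm need not even be monotone in the bids.
- **Challenge 2: Persistent private information.** A device learns something new in every slot, and part of what it knows may stay relevant until the end. The value of influencing future selections is then private, so a uniform charge cannot cancel it. Direct lookahead takes time exponential in the mixing time, which may exceed $T$.
- **Challenge 3: Exactness.** A black box is only guaranteed to perform well on its own input distribution. The mechanism should reproduce this distribution exactly, although it can examine only a tiny fraction of the possible histories.

In this paper, we answer the question for Markov types, with an error of $\varepsilon$ per slot. The chains must be known, independent and time-homogeneous, with stationary probabilities at least $\sigma$, and the public inputs must be simulable. Our mechanism `SURF` (SURrogates with Filling) replaces the bids by surrogate types and runs the given algorithm on them. It has three components:

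1. A fractional algorithm optimizes the joint evolution of types and surrogates, allowing slightly negative probabilities. Its number of iterations does not depend on $T$.
2. A rounding algorithm removes the negative probabilities, at a cost that does not depend on the mixing time. This is the main technical step.
3. A payment algorithm converts the final gradient into a bound on the utility of every strategy.

We prove that under truthful bidding `SURF` preserves the distribution of decisions and adds at most $\varepsilon T$ to each device's expected cost (Theorem 1). No unilateral deviation gains more than $\varepsilon T$ in expectation (Theorem 2). The running time is polynomial for fixed $\sigma$ and $\varepsilon$ (Theorem 3), and no black-box reduction is polynomial in both $T$ and $1/\varepsilon$ (Theorem 4). The results concern what is possible in polynomial time; our exponent is too large for practical use.

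Section II reviews earlier work and Section III gives the model. Sections IV and V present the selection and payment rules. Section VI studies complexity, and Section VII concludes. Proofs are in the Appendix.

## II. Related Work

**Auctions under Long-Term Constraints:** FLORA [1] makes no stochastic assumption and considers incentives within a slot. Dai, Golrezaei and Jaillet [10] obtain $\tilde O(\sqrt T)$ regret in a near-truthful equilibrium without knowing the distributions. They use a specific primal-dual method, and their agents have i.i.d. values and discount the future.

**Dynamic Mechanism Design:** The mechanisms of [2]–[4] implement efficient policies. Pavan, Segal and Toikka [11] characterize implementability in Markov environments. Zhang and Conitzer [12] compute optimal mechanisms for explicitly given environments with short horizons. Rahman [13] characterizes implementability through statistically undetectable deviations. Optimizing over such deviations is a form of causal optimal transport [14], and our linear program is of this kind.

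**Black-Box Reductions:** Distribution-preserving surrogates were introduced by Hartline and Lucier [5] and extended to multi-parameter types in [6], [7]. Dughmi et al. [8] achieve exact Bayesian truthfulness in time polynomial in the numbers of agents and types and in the inverse welfare loss. These reductions cannot be applied to entire type sequences, which are exponentially many and are revealed gradually. Gergatsouli, Lucier and Tzamos [9] prove an exponential lower bound for exactly truthful reductions with one additive buyer and many independent items.

**Borrowed Techniques:** Evaluating a few gradient steps on a scenario tree by recursive simulation follows [15], [16]. Our rounding adapts the filling scheme for Markov chains [17], in the least-solution form used for divisible sandpiles [18]. Its analysis uses a bisimulation metric [19] and Kac's recurrence argument [20]. The martingale payments resemble those of [4]. The lower bound adapts the trees with hidden structure of Zhan, Kimmel and Hassidim [21].

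To our knowledge, no earlier black-box reduction is polynomial in the horizon for agents whose private types both persist and keep changing. Table I compares the settings.

TABLE I: Comparison with earlier work

| Work | Allocation rule | Private information | Prior | Incentive guarantee |
|---|---|---|---|---|
| [1] | Specific | Arbitrary sequence | Not used | Per slot |
| [10] | Specific | I.i.d. | Unknown | Near-truthful, discounting agents |
| [2]–[4] | Optimal policy | Dynamic | Known | Exact, whole horizon |
| [5]–[8] | Any algorithm | Static | Known or sampled | Exact or approximate, one shot |
| This work | Any online algorithm | Markov, any mixing time | Known, inputs sampled | Gain at most $\varepsilon T$, whole horizon |

## III. Model and Problem Formulation

### A. System Modeling

**Server and Public Inputs:** There are $n$ devices and $T\ge2$ slots. Slot $t$ begins with a public input $\omega_t$ from a finite set. In federated learning, it lists data volumes, local accuracies and energy requirements. The inputs are exogenous and may be arbitrarily correlated over time. Given any prefix, the server can sample a continuation.

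**Private Types:** Device $i$ then observes its type $\theta_{i,t}\in\Theta_i$. Its types form a Markov chain with known initial distribution $q_i$ and known transition matrix $K_i$. The chains are independent of one another and of the public inputs. We assume that $K_i$ has a stationary distribution $\rho_i$ with all entries at least $\sigma>0$, so $|\Theta_i|\le1/\sigma$. The chain may be reducible, periodic or arbitrarily slow. For example, a type may combine a permanent hardware class, a slowly changing usage pattern and independent noise.

**Online Algorithm:** We are given an algorithm $\mathcal A$ that takes the decision $a_t=\mathcal A(\omega_{\le t},\theta_{\le t})$. Its random bits, if any, are included in $\omega$. In [1], $a_t$ consists of the winners and the accuracy parameter. A *query* runs $\mathcal A$ on one input sequence.

**Costs:** Device $i$ incurs a cost $c_{i,t}(\theta_{i,t};\omega_{\le t},a_{\le t})\in[0,1]$, given by a known function. The cost may thus depend on the energy spent so far. The server's cost is any function of $(\omega,a)$, and the social cost is the sum of all costs. Let $C_i$ be the expected total cost of device $i$ when $\mathcal A$ receives the true types.

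**Auction:** In every slot, each device submits a sealed bid $b_{i,t}\in\Theta_i$, and the server announces a decision and payments. A strategy may be randomized. It may use the device's own past and everything announced, but not the other devices' bids.

### B. Problem Formulation and Algorithmic Challenges

The mechanism will feed surrogates $s_{i,t}$ to $\mathcal A$. The *reference law* is the law under which $(\omega,s)$ is distributed as $(\omega,\theta)$. Expectations refer to it unless a strategy or a run of the mechanism is specified.

Fix a device and drop its index. Put $m=|\Theta|$. For $x\in\mathbb R^\Theta$, the products $xK$ and $Kx$ denote the actions of $K$ on measures and on functions. We write $x\cdot y$ for the dot product and $x^-=\max\{-x,0\}$.

Let $\mathcal F_t^-$ be generated by $\omega_{\le t}$ and all surrogates before slot $t$. Let $\mathcal F_t^+$ also include this device's surrogate $s_t$. Write

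$$\Delta_t=E[\,\cdot\mid\mathcal F_t^+]-E[\,\cdot\mid\mathcal F_t^-].$$

The reference distribution of $s_t$ given $\mathcal F_t^-$ is $P_t=K(s_{t-1},\cdot)$, with $P_1=q$. Let $c_t\in[0,1]^\Theta$ list the cost of each type under the decisions of $\mathcal A$ on $(\omega,s)$, and let $\ell_t=E[c_t\mid\mathcal F_t^+]$.

We work in the Euclidean space of processes $y=(y_t)$ with $\mathcal F_t^+$-measurable $y_t\in\mathbb R^\Theta$, under

$$\langle y,y'\rangle=\frac1T\sum_tE[y_t\cdot y'_t],\qquad\|y\|^2=\langle y,y\rangle .$$

**Formulation:** Think of $\nu_t$ as the posterior of the type given the surrogate history. The cheapest way to generate surrogates solves

$$\min\ \langle\ell,\nu\rangle\quad\text{s.t.}\quad\nu\in\mathcal B,\quad\nu\ge0,\tag{1}$$

where $\mathcal B$ is the affine space defined by

$$\nu_t\cdot\mathbf 1=1,\qquad E[\nu_1\mid\mathcal F_1^-]=q,\qquad E[\nu_t\mid\mathcal F_t^-]=\nu_{t-1}K\quad(t\ge2).$$

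Passing on the true type corresponds to the point mass $\nu_t=\delta_{s_t}$. It is feasible and has value $C/T$.

**Challenges:** Program (1) has exponentially many variables. Moreover, an almost feasible solution cannot simply be clipped. A small error in one posterior can persist for $T$ slots, and such errors may accumulate.

### C. Overview of the Proposed Mechanism

Choose $k\ge1$ with $K^k(\theta,\theta)>0$ for all $\theta$, and put

$$\Gamma=1+\frac{k}{\min_\theta\rho(\theta)^2K^k(\theta,\theta)}.$$

By Lemma 4, we can take $\Gamma\le10\sigma^{-2-2/\sigma}$. If the chain is reversible, or if $K(\theta,\theta)\ge\sigma$ for all $\theta$, we can take $\Gamma\le1+2\sigma^{-3}$. For $\varepsilon\in(0,1)$, set

$$\eta=\frac\varepsilon{12},\qquad\beta=\frac{54\Gamma}{\eta^4\sigma^3},\qquad N=\left\lceil\frac{3\beta}{\eta^2}\right\rceil,\qquad\xi=\frac\eta{2T}.$$

**Algorithm 1: The SURF Algorithm**

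1. Pay each device the entry fee of Section V.
2. For $t=1,\dots,T$:
   - Observe $\omega_t$ and collect the bids.
   - For each device, draw a surrogate by Algorithm 3, which uses estimates of the output of Algorithm 2.
   - Announce the surrogates and take the decision $\mathcal A(\omega_{\le t},s_{\le t})$.
   - Make the payments of Algorithm 4.

## IV. Online Social Cost Minimization

### A. Online Fractional Algorithm

We keep the constraint $\nu\in\mathcal B$ and replace nonnegativity by a penalty:

$$\Phi(\nu)=\langle\ell,\nu\rangle+\frac\beta2\|\nu^-\|^2 .$$

Let $\mathcal L$ be the linear space parallel to $\mathcal B$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Lemma 1 expresses $\Pi$ through one layer of conditional expectations, so it can be evaluated at a given history by simulation.

**Algorithm 2: Online Fractional Algorithm**

1. Set $\nu^0_t=qK^{t-1}$.
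2. For $j=0,\dots,N$, set $\nu^{j+1}=\nu^j+\Pi\big((\nu^j)^--\ell/\beta\big)$.
3. Output $\nu=\nu^N$ and $g=\beta(\nu^N-\nu^{N+1})=\Pi(\ell-\beta\nu^-)$.

These processes are never stored. They are estimated only at the histories where they are needed.

### B. Randomized Rounding Algorithm

**Filling:** Define the transition matrix

$$H(\theta,\theta')=(1-1/T)\,K^k(\theta,\theta')+\rho(\theta')/T .$$

For $w\in\mathbb R^\Theta$ with $w\cdot\mathbf 1=1$, let $\varphi(w)$ be the coordinatewise least vector $\varphi\ge0$ such that $w+\varphi-\varphi H\ge0$. It exists by Lemma 3 and is found by a linear program in $m$ variables. Then

$$R(w)=w+\varphi(w)-\varphi(w)H$$

is a probability vector. A state with negative mass borrows from the states to which it leads. Borrowing along the chain's own transitions turns out to be cheap even when the chain is slow.

The target posterior is

$$x_t=R(w_t),\qquad w_t=(1-\eta)\nu_t+\eta\rho .$$

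The mechanism computes a probability vector $\hat x_t$ with $E\|\hat x_t-x_t\|_1\le\xi$ at every history, using fresh randomness (Appendix D).

**Virtual Types:** The process $x$ need not lie in $\mathcal B$. We therefore maintain a hidden *virtual type* $u_t$ whose posterior is exactly $\hat x_t$, and we keep it close to the true type. Define $d_{T+1}=0$ and

$$d_t(\theta,\theta')=\mathbf 1\{\theta\ne\theta'\}+W_{t+1}\big(K(\theta,\cdot),K(\theta',\cdot)\big),\tag{2}$$

where $W_t$ is the optimal transport cost under $d_t$. By induction, $d_t$ is a metric bounded by $T$ for $t\le T$. It measures the expected number of disagreements between two well-coupled copies of the chain. Below, $\hat x_0K$ stands for $q$.

**Algorithm 3: Randomized Rounding Algorithm, slot $t$**

1. For each $s$ with $P_t(s)>0$, compute the estimate $\hat x_t^s$ for the history extended by $s_t=s$. Put $\bar x_t=\sum_sP_t(s)\hat x_t^s$.
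2. If $t=1$, set $\bar u_1=b_1$. Otherwise take a $W_t$-optimal coupling of $K(b_{t-1},\cdot)$ and $K(u_{t-1},\cdot)$. Draw $\bar u_t$ as its second coordinate, given that the first is $b_t$.
3. Take a $W_t$-optimal coupling of $\hat x_{t-1}K$ and $\bar x_t$. Draw $u_t$ as its second coordinate, given that the first is $\bar u_t$.
4. Output $s_t=s$ with probability $P_t(s)\hat x_t^s(u_t)/\bar x_t(u_t)$, and set $\hat x_t=\hat x_t^{s_t}$.

After a false bid, a conditioning event may have probability zero. In that case we draw from the second marginal.

### C. Feasibility and Cost Analysis

**Theorem 1.** *In the model of Section III, `SURF` has the following properties.*

1. *For any bids, its decisions are those of $\mathcal A$ on the realized public inputs and some type sequence of positive probability.*
2. *Under truthful bidding, $(\omega,a)$ has exactly the same distribution as under $\mathcal A$.*
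3. *Under truthful bidding, device $i$ has expected total cost at most $C_i+\varepsilon T$. Hence the expected social cost exceeds that of $\mathcal A$ by at most $\varepsilon nT$.*

*Proof.* See Appendix B. □

**Corollary 1.** *In this model, let $\mathcal A$ be any online algorithm for the program of [1], with public battery capacities. Every battery, data or accuracy constraint that $\mathcal A$ always satisfies is satisfied by `SURF` for all bids. Under truthful bidding, the two have the same expected constraint violation. The expected regret against any fixed benchmark grows by at most $\varepsilon nT$.*

## V. Online Payment Allocation

### A. Payment Allocation Algorithm

Let $y=\ell-\beta\nu^--g$, the component of $\nabla\Phi(\nu)$ orthogonal to $\mathcal L$. Define

$$\kappa_t=\Delta_t\sum_{v\ge t}\rho\cdot y_v,\qquad p_t=\kappa_t-\|g_t\|_\infty.\tag{3}$$

The first term compensates the device for the effect of its surrogate on present and future adjusted costs. The second is a fine, which is large at histories where the optimization has not converged. Such histories are rare under truthful bidding, and the fine removes the benefit of steering toward them.

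**Algorithm 4: Payment Allocation Algorithm**

1. Before slot 1, simulate one independent run of $\mathcal A$. Pay the device its simulated total cost plus $11\eta T$.
2. In slot $t$, pay an estimate $\hat p_t$, computed with fresh randomness, such that $E|\hat p_t-p_t|\le\xi$ at every history.

Individual payments may be negative.

### B. Economic Properties Analysis

**Definition 1. *Utility.*** *A device's utility is its total payment minus its total true cost over all $T$ slots.*

**Definition 2. *Truthfulness.*** *A mechanism is $\varepsilon$-truthful if, when the other devices bid truthfully, no strategy gives a device an expected utility more than $\varepsilon T$ above that of truthful bidding.*

**Definition 3. *Individual Rationality.*** *A mechanism is ex ante individually rational if every device has nonnegative expected utility when all bid truthfully.*

**Theorem 2.** *In the model of Section III, `SURF` is $\varepsilon$-truthful and ex ante individually rational. Under truthful bidding, its expected total payment to device $i$ is at most $C_i+\varepsilon T$.*

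*Proof.* See Appendix C. □

## VI. Complexity Study

### A. Running Time

We count an arithmetic operation, a cost evaluation and a call to a sampler as one step each. Here $N$ denotes its largest value over the devices.

**Theorem 3.** *`SURF` can be implemented with $n^{O(1)}\big(T/(\sigma\varepsilon)\big)^{O(N^2)}$ steps and queries, where $N=O(\Gamma\sigma^{-3}\varepsilon^{-6})$. For fixed $\sigma$ and $\varepsilon$, this is polynomial in $n$ and $T$, uniformly over all algorithms and all chains of Section III.*

*Proof.* See Appendix D. □

### B. Lower Bound

Static reductions are polynomial in $1/\varepsilon$ as well [6]–[8]. This is impossible online, even if the distribution of decisions need not be preserved.

**Theorem 4.** *Let $r\ge3$, $T=r4^r+2$ and $\varepsilon=T^{-4}$. There is a family of instances with one device, four types and $\sigma=1/4$, differing only in $\mathcal A$, with the following property. Suppose that a mechanism accesses $\mathcal A$ only by queries and, on every instance,*

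1. *takes only decision sequences that $\mathcal A$ can produce on the realized public inputs;*
2. *has expected social cost at most that of $\mathcal A$ plus $\varepsilon T$ under truthful bidding;*
3. *is $\varepsilon$-truthful.*

*Then it makes at least $\frac1{20}(r/8)^r=T^{\Omega(\log\log T)}$ queries in the worst case.*

*Proof.* See Appendix E. □

## VII. Conclusion

For independent Markov types with known laws and stationary probabilities bounded below, any online algorithm can be made approximately truthful over the whole horizon without changing the distribution of its decisions. The reduction is a polynomial-time approximation scheme, and no fully polynomial one exists. Our results do not cover exact truthfulness, individual rationality in every slot, or type transitions that depend on the decisions. The gap between the exponents in Theorems 3 and 4 also remains open.

## Appendix

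### A. Supporting Lemmas

Let $Z=\{e\in\mathbb R^\Theta:e\cdot\mathbf 1=0\}$, and put $h_t(y)=\Delta_t\sum_{v\ge t}K^{v-t}y_v$.

**Lemma 1.** *For every process $y$, each $h_t(y-\Pi y)$ is a multiple of $\mathbf 1$. Each entry of $(\Pi y)_t$ is a fixed linear combination of the quantities $E[y_v(\theta)\mid\mathcal F_u^\pm]$ with $u\le\min\{t,v\}$. The absolute values of the coefficients sum to at most $\Lambda=2mT^2$.*

*Proof.* The elements of $\mathcal L$ are the processes $\mu_t=\sum_{u\le t}D_uK^{t-u}$, where $D_u\in Z$ is $\mathcal F_u^+$-measurable and $E[D_u\mid\mathcal F_u^-]=0$. For such a process,

$$T\langle\mu,y\rangle=\sum_uE[D_u\cdot h_u(y)].\tag{4}$$

Also $\Delta_u\mu_v=D_uK^{v-u}$ for $v\ge u$. Hence $h_u(\mu)=G_uD_u$, where $G_ue=\sum_{j=0}^{T-u}K^j(eK^j)$.

Since $e\cdot G_ue=\sum_j\|eK^j\|_2^2\ge\|e\|_2^2$, there is a unique $D_u\in Z$ such that $h_u(y)-G_uD_u$ is a multiple of $\mathbf 1$. It is a fixed linear function of $h_u(y)$, and $\|D_u\|_2\le\|h_u(y)\|_2$. These vectors define some $\mu\in\mathcal L$. By (4), $y-\mu$ is orthogonal to $\mathcal L$, so $\mu=\Pi y$.

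Finally, substitute arbitrary numbers in $[-1,1]$ for the conditional expectations. Then $\|h_u\|_\infty\le2T$, so $\|D_u\|_1\le2mT$ and $\|\mu_t\|_1\le2mT^2$. □

**Lemma 2.** *The output of Algorithm 2 satisfies $\nu\in\mathcal B$ and*

$$\langle\ell,\nu\rangle\le C/T+\eta,\qquad\|\nu^-\|^2\le9/\beta,\qquad\|g\|\le\eta,\qquad\frac1T\sum_tE\|\nu_t\|_1^2\le4 .$$

*Proof.* Algorithm 2 is gradient descent with step $1/\beta$ on the convex, $\beta$-smooth function $\Phi|_{\mathcal B}$. Let $g^j$ be its gradients. We use three standard facts [22, Ch. 10]:

- $\Phi(\nu^{j+1})\le\Phi(\nu^j)-\|g^j\|^2/(2\beta)$;
- $\|g^j\|$ is nonincreasing in $j$;
- $\Phi(\nu^N)\le\Phi(\mu)+\beta\|\mu-\nu^0\|^2/(2N)$ for every $\mu\in\mathcal B$.

Take $\mu_t=\delta_{s_t}$ in the third. Since $\|\mu-\nu^0\|^2\le2$, we get $\langle\ell,\nu\rangle\le\Phi(\nu)\le C/T+\beta/N\le C/T+\eta$.

Every process $\mu$ satisfies

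$$\Phi(\mu)\ge\tfrac\beta2\|\mu^-\|^2-\sqrt m\,\|\mu^-\|\ge-\tfrac m{2\beta}.$$

As $\Phi(\nu)\le\Phi(\nu^0)\le1$ and $\beta\ge m$, this gives $\|\nu^-\|\le3/\sqrt\beta$. The first two facts give $N\|g\|^2\le2\beta+m\le3\beta$, so $\|g\|\le\eta$.

Finally, $\|\nu_t\|_1\le1+2\sqrt m\,\|\nu_t^-\|_2$, and $\sqrt m\,\|\nu^-\|\le1/2$ because $\beta\ge54m$. The last bound follows from the triangle inequality. □

For $w\cdot\mathbf 1=1$, let $M(w)=\max_\theta w(\theta)/\rho(\theta)$ if $w$ has a negative entry, and $M(w)=0$ otherwise.

**Lemma 3.** *The vector $\varphi(w)$ exists, and:*

1. *each coordinate of $\varphi$ is convex in $w$, and $\varphi(wK)\le\varphi(w)K$;*
2. *$\|\varphi(w)\|_1-\|\varphi(wK)\|_1\le M(w)$ and $\|\varphi(w)\|_1\le TM(w)$;*
3. *$\|R(w)-w\|_1\le2M(w)$ and $\|R(w)-R(w')\|_1\le(5T/\sigma)\|w-w'\|_1$.*

*Proof.* Call $\varphi\ge0$ *admissible* for $w$ if $w+\varphi(I-H)\ge0$. For $e\in Z$, the series $\psi=\sum_{j\ge0}eH^j$ lies in $Z$ and has $\|\psi\|_1\le T\|e\|_1$. Since $\rho H=\rho$, the vector $\chi_e=\psi+\|\psi\|_1\rho/\sigma$ satisfies

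$$\chi_e\ge0,\qquad\chi_e(I-H)=e,\qquad\|\chi_e\|_1\le T\|e\|_1/\sigma .$$

Thus $\chi_{\rho-w}$ is admissible for $w$. The condition $\varphi\ge\varphi H-w$ is preserved under coordinatewise infima, so a least admissible vector exists.

(1) A convex combination of admissible vectors is admissible for the corresponding combination of the $w$'s. Since $HK=KH$, the vector $\varphi(w)K$ is admissible for $wK$.

(2) If $w\ge0$, then $\varphi(w)=0$. Otherwise $\varphi(wH)+M(w)\rho-w$ is nonnegative, and it is admissible for $w$ because

$$w+\big(\varphi(wH)+M(w)\rho-w\big)(I-H)=R(wH)\ge0 .$$

Now $wH=(1-1/T)wK^k+\rho/T$ and $\varphi(\rho)=0$. By part (1), $\|\varphi(wH)\|_1\le(1-1/T)\|\varphi(wK)\|_1$. Therefore

$$\|\varphi(w)\|_1\le M(w)+(1-1/T)\|\varphi(wK)\|_1 .$$

This gives the first bound. It also gives the second, since $\|\varphi(wK)\|_1\le\|\varphi(w)\|_1$.

(3) If $w\ge0$, then $R(w)=w$. Otherwise

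$$\|R(w)-w\|_1\le1+\|w\|_1=2\|\max\{w,0\}\|_1\le2M(w).$$

Next, $\varphi(w')+\chi_{w'-w}$ is admissible for $w$, and the same holds with $w$ and $w'$ exchanged. So $\|\varphi(w)-\varphi(w')\|_1\le(2T/\sigma)\|w-w'\|_1$, which gives the Lipschitz bound. □

**Lemma 4.** *For all $t$ and $\theta$, we have $\sum_{\theta'}H(\theta,\theta')d_t(\theta,\theta')\le\Gamma$. Moreover, $k$ can be chosen so that $\Gamma$ meets the bounds in Section III-C.*

*Proof.* Let $D(\theta,\theta')\in[0,\infty]$ be the expected meeting time of independent copies of the chain started at $\theta$ and $\theta'$. Using the independent coupling in (2), backward induction gives $d_t\le D$.

Let $X$ and $Y$ be independent two-sided stationary copies. Let $\tau$ count the times $l\ge k$ such that they do not meet in $[k,l]$. If $X_0=Y_0$, then for each such $l$ the last meeting up to time $l$ occurs at some $j\in\{0,\dots,k-1\}$. For fixed $j$, stationarity gives

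$$\sum_{l>j}\Pr[\text{last meeting up to }l\text{ is at }j]=\sum_{l\ge1}\Pr[\text{last meeting up to }0\text{ is at }-l]\le1 .$$

Hence $E[\tau\,\mathbf 1\{X_0=Y_0\}]\le k$. Restricting to the event $X_0=Y_0=X_k=\theta$ yields

$$\rho(\theta)^2K^k(\theta,\theta)\sum_{\theta'}K^k(\theta,\theta')D(\theta,\theta')\le k .$$

The term $\rho/T$ of $H$ contributes at most $1$, because $d_t\le T$. This proves the first claim.

To choose $k$, run $m$ independent stationary copies indexed by $\Theta$. At any time, the event that each copy $\theta$ is in state $\theta$ has probability $\alpha=\prod_\theta\rho(\theta)\ge\sigma^{1/\sigma}$. Consider this event at $\lceil2/\alpha\rceil$ consecutive times. By Bonferroni's inequality, the probabilities of the pairwise intersections sum to at least $1$. There are at most $9/(2\alpha^2)$ pairs, so some $k\le2/\alpha$ has

$$\alpha\prod_\theta K^k(\theta,\theta)\ge2\alpha^2/9 .$$

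This gives $\Gamma\le10/(\alpha\sigma)^2\le10\sigma^{-2-2/\sigma}$.

If $K(\theta,\theta)\ge\sigma$ for all $\theta$, take $k=1$. If the chain is reversible, take $k=2$ and use $K^2(\theta,\theta)=\rho(\theta)\sum_{\theta'}K(\theta,\theta')^2/\rho(\theta')\ge\rho(\theta)$. □

The *public record* consists of the inputs, surrogates, estimates and payments so far. A device's *private record* consists of its types, bids, virtual types and random choices.

**Lemma 5.** *Under any strategies, the private records are independent given the public record. For a truthful device, given the public record after Line 1 of Algorithm 3, $\bar u_t$ has law $\hat x_{t-1}K$ and $s_t$ has law $P_t$. Given the public record after the surrogates are announced, $u_t$ has law $\hat x_t$.*

*Proof.* We use induction on $t$. Inputs, estimates and payments are drawn from laws that depend only on the public record, so they change no posterior. Each private record is extended, and its surrogate is drawn, using only that record and the public one. Announcing the surrogates therefore updates each factor of the product law separately.

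For a truthful device and $t\ge2$, the bid $b_t$ has law $K(b_{t-1},\cdot)$ given the past. So $\bar u_t$ has law $K(u_{t-1},\cdot)$ given the past, and law $\hat x_{t-1}K$ given the public record. For $t=1$ it has law $q$. Line 3 then gives $u_t$ the law $\bar x_t$. By Line 4, the pair $(u_t,s_t)$ equals $(\theta,s)$ with probability $P_t(s)\hat x_t^s(\theta)$. □

### B. Proof of Theorem 1

Part 1 holds because Line 4 only outputs surrogates with $P_t(s)>0$. By Lemma 5, under truthful bidding $(\omega,s)$ follows the reference law, which gives part 2. For part 3, we prove that

$$\sum_tE\,c_t(\theta_t)\le T\langle\ell,\nu\rangle+8\eta T.\tag{5}$$

By Lemma 2, the right side is at most $C+9\eta T$. The server's expected cost is unchanged by part 2.

*Step 1: Violations are small.* If $w_t$ has a negative entry, then $\|\nu_t^-\|_2>\eta\sigma$. In that case

$$M(w_t)\le\frac{1+\sqrt m\,\|\nu_t^-\|_2}\sigma\le\frac{2\|\nu_t^-\|_2^2}{\eta^2\sigma^3}.$$

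By Lemma 2 and the choice of $\beta$,

$$\bar M:=\frac1T\sum_tE\,M(w_t)\le\frac{\eta^2}{3\Gamma}.$$

Among the last $\lceil\eta T\rceil$ slots, choose $T'$ with $E\,M(w_{T'})\le\bar M/\eta$. Then $T-T'\le\eta T$. Lemmas 2 and 3 also give

$$\frac1T\sum_tE\|x_t-\nu_t\|_1\le2\bar M+\frac\eta T\sum_tE\|\rho-\nu_t\|_1\le4\eta.\tag{6}$$

*Step 2: The total borrowing telescopes.* For $t\ge2$, define

$$J_t=E[\varphi(w_t)\mid\mathcal F_t^-]-\varphi(w_{t-1}K),\qquad J'_t=\varphi(w_{t-1})K-\varphi(w_{t-1}K).$$

Put $J_1=E[\varphi(w_1)\mid\mathcal F_1^-]$ and $J'_1=0$. We have $E[w_t\mid\mathcal F_t^-]=w_{t-1}K$ for $t\ge2$. Lemma 3(1) and Jensen's inequality therefore show that $J_t,J'_t\ge0$. Since $H$ commutes with $K$,

$$E[x_t\mid\mathcal F_t^-]-x_{t-1}K=(J_t-J'_t)(I-H)\qquad(t\ge2).\tag{7}$$

For $t=1$, the same holds with $q$ in place of $x_0K$ and an extra term $\eta(\rho-q)$.

The norms of these nonnegative vectors are sums of their entries, so

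$$\sum_{t\le T'}E\big(\|J_t\|_1-\|J'_t\|_1\big)=E\|\varphi(w_{T'})\|_1 .$$

Lemma 3(2) gives $\|J'_t\|_1\le M(w_{t-1})$ and $E\|\varphi(w_{T'})\|_1\le T\bar M/\eta$. Hence

$$\sum_{t\le T'}E\big(\|J_t\|_1+\|J'_t\|_1\big)\le2T\bar M+\frac{T\bar M}\eta\le\frac{\eta T}\Gamma.\tag{8}$$

*Step 3: Borrowing is cheap.* By Kantorovich duality, $W_t(\mu,\mu')=\|\mu-\mu'\|_{(t)}$. Here, for $e\in Z$, the norm $\|e\|_{(t)}$ is the maximum of $e\cdot f$ over functions $f$ that are 1-Lipschitz for $d_t$. We have $\|e\|_{(t)}\le T\|e\|_1/2$. By Lemma 4, $\|J(I-H)\|_{(t)}\le\Gamma\|J\|_1$ for every $J\ge0$.

The extra term at $t=1$ costs at most $\eta T$, and the estimation errors cost at most $T\xi$ per slot. So (7) and (8) give

$$\sum_{t\le T'}E\,W_t(\hat x_{t-1}K,\bar x_t)\le2\eta T+T^2\xi.\tag{9}$$

*Step 4: The virtual type is usually the true type.* We have $\bar u_1=\theta_1$. For $t\ge2$, Line 2 and (2) give

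$$E\,d_t(\theta_t,\bar u_t)=E\,d_{t-1}(\theta_{t-1},u_{t-1})-\Pr[\theta_{t-1}\ne u_{t-1}].$$

Line 3, Lemma 5 and the triangle inequality give

$$E\,d_t(\theta_t,u_t)\le E\,d_t(\theta_t,\bar u_t)+E\,W_t(\hat x_{t-1}K,\bar x_t).$$

Sum these over $t\le T'$ and use $d_{T'}(\theta,\theta')\ge\mathbf 1\{\theta\ne\theta'\}$. With (9) and $T-T'\le\eta T$, we obtain

$$\sum_{t\le T}\Pr[\theta_t\ne u_t]\le3\eta T+T^2\xi .$$

Finally, Lemma 5 gives $E\,c_t(u_t)=E[\hat x_t\cdot c_t]\le E[x_t\cdot\ell_t]+\xi$. Combining these bounds with (6) and $T^2\xi+T\xi\le\eta T$ proves (5). □

### C. Proof of Theorem 2

Let $Y_t=\sum_{v\ge t}K^{v-t}y_v$ and $V_t=E[Y_t\mid\mathcal F_t^-]$, with $V_{T+1}=0$. By Lemma 1, $\Delta_tY_t$ is a multiple of $\mathbf 1$. Taking the dot product with $\rho$ shows that it equals $\kappa_t\mathbf 1$. Therefore

$$V_t+\kappa_t\mathbf 1=y_t+K\,E[V_{t+1}\mid\mathcal F_t^+].$$

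Substituting $y=\ell-\beta\nu^--g$ and (3), we get

$$\ell_t-p_t\mathbf 1+K\,E[V_{t+1}\mid\mathcal F_t^+]-V_t=\beta\nu_t^-+g_t+\|g_t\|_\infty\mathbf 1\ \ge\ 0.\tag{10}$$

This holds at every history of positive reference probability. By Theorem 1(1), no other history is reachable.

Let the device use any strategy while the others are truthful. Condition on its private record, its surrogate $s_t$, and the public record before the surrogates of slot $t$ are announced. By Lemma 5, the other surrogates and $\omega_{t+1}$ still follow the reference law. The next type has law $K(\theta_t,\cdot)$, independently of them. So (10) implies that, under this strategy,

$$E\big[c_t(\theta_t)-p_t+V_{t+1}(\theta_{t+1})-V_t(\theta_t)\big]\ge0 .$$

Summing over $t$ gives

$$E\sum_t\big(c_t(\theta_t)-p_t\big)\ge E\,V_1(\theta_1)=T\langle\nu^0,y\rangle=T\langle\nu,y\rangle .$$

The last equality holds because $\nu-\nu^0\in\mathcal L$. Lemma 2 gives $\|\nu\|\le2$, and so

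$$\langle\nu,y\rangle=\langle\ell,\nu\rangle+\beta\|\nu^-\|^2-\langle\nu,g\rangle\ge\langle\ell,\nu\rangle-2\eta .$$

Thus every strategy has expected cost, net of the slot payments, at least $T\langle\ell,\nu\rangle-2\eta T-T\xi$.

Under truthful bidding the reference law holds. Then $E\kappa_t=0$ and $\sum_tE\|g_t\|_\infty\le T\|g\|\le\eta T$. By (5), the expected net cost is at most $T\langle\ell,\nu\rangle+9\eta T+T\xi$. The entry fee does not depend on the bids, so any deviation gains at most $11\eta T+2T\xi\le\varepsilon T$.

By Lemma 2, the truthful net cost is at most $C+11\eta T$, which is the expected entry fee. This proves individual rationality. Since $Ep_t\le0$, the expected total payment is at most $C+11\eta T+T\xi\le C+\varepsilon T$. □

### D. Proof of Theorem 3

We estimate $\nu^{j+1}_t$ at a given history recursively. In the formula of Lemma 1, replace each conditional expectation by an average over $S$ independent continuations of the corresponding prefix. On each continuation, call the estimator of $\nu^j$ afresh. Replace $\ell_v$ by the realized vector $c_v$, which is unbiased and is obtained from one query. The estimated increments still lie in $Z$, so the entries of every estimate $\hat\nu^j_t$ sum to $1$.

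Let $L_j$ bound the absolute entries of $\nu^j$ and of its estimates. Let $e_j$ be the largest expected absolute error of an entry, over all histories. Then $L_0=1$, $e_0=0$, and Lemma 1 gives

$$L_{j+1}\le L_j+\Lambda(L_j+1),\qquad e_{j+1}\le(1+\Lambda)e_j+\frac{\Lambda(L_j+1)}{\sqrt S}.$$

Hence $L_j+1\le2(1+\Lambda)^j$ and $e_j\le2j(1+\Lambda)^j/\sqrt S$.

Set $\hat x_t=R((1-\eta)\hat\nu_t^N+\eta\rho)$. By Lemma 3(3), its expected error is at most $5Tme_N/\sigma$. Estimate $g$ by $\beta(\hat\nu^N-\hat\nu^{N+1})$, and estimate $\kappa_t$ in (3) with one more layer of averages. The resulting $\hat p_t$ has expected error $O\big(mT\beta N(1+\Lambda)^{N+1}/\sqrt S\big)$. Some $S=(T/(\sigma\varepsilon))^{O(N)}$ makes both errors at most $\xi$.

The recursion has depth at most $N+2$ and branching $O(T^2S)$. Each continuation takes $O(nT)$ sampling steps and one query. The remaining work consists of finding $k\le\Gamma$ and solving linear programs with at most $m^2$ variables. Summing over devices and slots gives the bound. □

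### E. Proof of Theorem 4

Notation in this subsection is local. Put $B=4^r$, $\lambda=1-2^{-r}$ and $\gamma=4^{-r}/(2r)$. Suppose the mechanism makes at most $Q$ queries.

*The instances.* The type is $(b,z_t)$, where $b$ is a permanent fair bit and the $z_t$ are independent fair bits. The public inputs are independent fair bits, and each decision is a bit. The algorithm is

$$a_1=b,\qquad a_t=z_t\quad(1<t<T),\qquad a_T=f(\omega_2,a_2,\dots,\omega_{T-1},a_{T-1}),$$

for a hidden Boolean function $f$. A query reveals one value of $f$. By condition 1, the mechanism must obey the formula for $a_T$.

The device's cost is $\lambda\mathbf 1\{a_1\ne b\}$ in slot 1, $\gamma\mathbf 1\{a_t\ne z_t\}$ in each middle slot, and $\mathbf 1\{a_T\ne b\}$ in slot $T$. Its total cost is at most $5/2$. The server's cost is $\mathbf 1\{a_T=a_1\}$. The social cost of $\mathcal A$ is always $1$.

Split the middle slots into $r$ blocks of $B$ slots. The arguments of $f$ are then the leaves of a tree of depth $r$, whose edges are strings in $\{0,1\}^{2B}$. Given a root label, we label the tree at random from the top down. Each internal node independently draws a uniform slot $I\in\{1,\dots,B\}$ and a uniformly random Boolean function $F$ on strings. If its label is $X\in\{0,1\}$, put $J=2I-1+X$. Its child along the edge $v$ gets the label

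$$v_J\oplus F(v_1,\dots,v_{J-1}).$$

The leaf labels define $f$. Thus a public bit determines the next label at a node labeled $0$, and a decision determines it at a node labeled $1$. The family consists of all functions that can arise.

*Step 1: The root label is hidden.* We claim that the laws of a $Q$-query computation under the two root labels are within total variation distance $(2/r)^rQ$.

Generate the labels on demand. Each node draws its slot $I$ and starts out *closed*. A closed node answers the first request for a child's label with a fresh fair bit. For a later request with a new edge $v$, it finds an earlier requested edge $v'$ sharing the longest prefix with $v$. Let $i$ be the first slot in which they differ.

- If $i>I$, it repeats the answer given for $v'$.
- If $i<I$, it answers with a fresh fair bit.
- If $i=I$, it *opens*. It requests its own label from its parent and from then on follows the definition, sampling $F$ consistently with its earlier answers.

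The first two rules are correct for both values of $X$. In the first case, $v$ and $v'$ agree through position $2I\ge J$. In the second, $v$ differs from all earlier edges within the first $2I-2\le J-1$ positions. The root label is used only if the root opens.

Fix an internal node, and let $U$ count the distinct requests it receives. Condition on all randomness except its slot $I$. Whether $U\ge1$ is then determined. Until the node opens, the computation depends on $I$ only through the comparisons above. Its first $r$ requests therefore form a binary tree with fewer than $2^r$ comparisons, each of which opens the node for at most one value of $I$. Consequently,

$$\Pr[\text{the node opens}]\le\frac{2^r}B\Pr[U\ge1]+\Pr[U>r]\le\frac2rE\,U .$$

Each request comes from a leaf query or from the opening of a child. Summing level by level, the root opens with probability at most $(2/r)^rQ$. This proves the claim.

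*Step 2: With root label 0, the mechanism must follow the bids.* Let $\mathcal E$ be the event that one of $a_1,\dots,a_{T-1}$ differs from the bit bid for it. Fix $f$ with root label $0$, and let the device be truthful.

If $a_1=b$, the social cost is $1$ plus $\gamma$ for each mismatch. If $a_1\ne b$, it is at least $\lambda+2\cdot\mathbf 1\{a_T\ne b\}$. Whatever the mechanism does after slot 1, with probability $2^{-r}$ all internal labels on the path are $0$ and the leaf label is $1-b$. Indeed, each of these $r$ labels is then decided by a fresh public bit. So, given $a_1\ne b$, the expected social cost is at least $1+2^{-r}\ge1+\gamma$.

Condition 2 now gives $\Pr[\mathcal E]\le\varepsilon T/\gamma$. By Step 1, some $f$ with root label $1$ has

$$\pi:=\Pr[\mathcal E]\le\varepsilon T/\gamma+(2/r)^rQ .$$

Fix this $f$ and its labeled tree.

*Step 3: With root label 1, following the bids can be exploited.* The device draws fair bits $y_1,\dots,y_{r-1}$. If they all equal $1$, it bids a fresh fair bit $\hat b$ for its permanent component and sets $y_r=b$. Otherwise it bids $\hat b=b$ and draws $y_r$ uniformly.

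In block $j$, consider the node reached by the bids and the public inputs. If its label is $1$, the device chooses its bid in that node's slot $I$ so that the next label is $y_j$. All its other $z$-bids are truthful.

The vector $(\hat b,y_1,\dots,y_r)$ is uniform and independent of $(z,\omega)$, and each $y_j$ is used at most once. So the bids and inputs have the same joint law as under truthful bidding. The expected payment and the probability of $\mathcal E$ are therefore unchanged.

First suppose that the decisions always follow the bids. Truthful bidding then costs $1/2$ in expectation. Under the deviation, with probability $2^{1-r}$ we have $y_1=\dots=y_{r-1}=1$. In that case $a_T=b$, and slot 1 costs $\lambda/2$ on average. Otherwise slot 1 is free and $a_T$ is independent of $b$. At most $r$ of the $z$-bids are false, so the expected cost is at most

$$r\gamma+2^{1-r}\frac\lambda2+\frac{1-2^{1-r}}2=\frac12-\frac{4^{-r}}2 .$$

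The event $\mathcal E$ changes each of the two expected costs by at most $5\pi/2$. Condition 3 therefore gives

$$\varepsilon T\ge\frac{4^{-r}}2-\frac{5\varepsilon T}\gamma-5\Big(\frac2r\Big)^rQ .$$

Since $\varepsilon T\le r^{-3}64^{-r}$ and $r\ge3$, we have $\varepsilon T(1+5/\gamma)\le4^{-r}/4$. Hence $Q\ge(r/8)^r/20$. As $\log T=\Theta(r)$, this is $T^{\Omega(\log\log T)}$. □
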